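# Setting Aside Directions under Huber Contamination: Optimal Trade-offs for Gaussian Mean Estimation and Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Huber contamination of rate $\epsilon$, the mean of $\mathcal N(\mu,I_d)$ cannot be estimated to error $o(\epsilon)$. We ask how much of this error remains if the estimator may set aside $k$ directions of its choice. For every $\epsilon\in(0,1)$, the answer is $(1+o(1))\log\frac1{1-\epsilon}/\sqrt{2\log k}$ as $k$ and $d/k$ grow. We attain this error, within any fixed factor above one, using $(d\log k)^{O(\log k)}\mathrm{poly}(1/\epsilon)$ samples and time. Statistical query algorithms need $d^{\Omega(\log k)}$ resources, even if they set aside a constant fraction of all directions. The main step is a list-decoding algorithm with $2^{O(m)}$ candidates and error $\log\frac1{1-\epsilon}/\sqrt m$. Its cost is singly exponential in $m$, whereas the best previous algorithm was doubly exponential. For Gaussian linear regression with small $\epsilon$, we show that the optimal error is $\Theta(\sigma\epsilon/\sqrt{\log k})$.

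## 1 Introduction

Outliers place a floor under the accuracy of every estimator, however much data it receives. We study this floor in the model of [Hub64].

**Definition 1.1 (Huber Contamination).** For $\epsilon\in(0,1)$, an *$\epsilon$-corruption* of a distribution $G$ is a mixture $(1-\epsilon)G+\epsilon B$ with $B$ arbitrary. The algorithm knows $\epsilon$ and receives i.i.d. samples from the mixture. We write $\alpha=1-\epsilon$ and $\eta=\log(1/\alpha)$, so that $\eta\sim\epsilon$ as $\epsilon\to0$.

For $G=\mathcal N(\mu,I_d)$ and small $\epsilon$, the floor is $\Theta(\epsilon)$. Diakonikolas, Kane, Pensia and Pittas [DKPP23] reach it in almost-linear time, in two stages. The first stage (their Theorem 3.1) sets aside a subspace $\mathcal V$ of dimension $\mathrm{polylog}(d/\epsilon)$ and returns $\hat\mu$ with
$$\|\mathrm{Proj}_{\mathcal V^\perp}(\hat\mu-\mu)\|_2=O(\epsilon).$$
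The second stage estimates $\mu$ inside $\mathcal V$.

The usual $\Omega(\epsilon)$ lower bound says nothing about the first stage. It confuses two means, and they differ along one direction, which could be set aside. This leads to our question:

> *How small can the error be outside $k$ directions, and what does it cost to find those directions?*

Formally, the algorithm outputs an affine subspace $\hat\mu+\mathcal V$ with $\dim\mathcal V\le k$. Its *error* is the distance from the true parameter to that subspace. A list of $k+1$ candidates lies in such a subspace, so a short list is a stronger form of output.

We ask the same question for the second problem treated in [DKPP23].

**Definition 1.2 (Gaussian Linear Regression).** An inlier is a pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y\mid x\sim\mathcal N(\langle\beta,x\rangle,\sigma^2)$. The unknown parameter is $\beta$.

### 1.1 Our Results

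**Robust Mean Estimation.** We determine the optimal error, including its leading constant.

**Theorem 1.3 (Optimal Error Outside $k$ Directions).** *For each $a\in(0,1/2]$ there is a constant $C_a$ such that the following hold for all $\epsilon\in(0,1)$.*

1. *If $\log k\ge C_a(1+\eta)$, an algorithm using $((d\log k)^{\log k}/\epsilon)^{C_a}$ samples and time sets aside at most $k$ directions and, with probability $0.9$, has error at most $(1+a)\,\eta/\sqrt{2\log k}$.*
2. *Let $N=\lceil10(k+1)/a\rceil$ and $d\ge N$. Every estimator that sets aside $k$ directions, with any number of samples, has error at least $\sqrt{1-a}\;\eta/\sqrt{2\log N}$ with probability $0.9$ on some instance.*

The first part rests on our main algorithmic result.

**Theorem 1.4 (List Decoding in Singly Exponential Time).** *Let $\epsilon\in(0,1)$ and $m\ge\max\{1,\eta\}$. An algorithm using $(2dm)^{O(m)}\epsilon^{-O(1)}$ samples and time outputs $2^{O(m)}$ vectors such that, with probability $0.99$, one of them is within $\eta/\sqrt m$ of $\mu$. This also holds if the outliers are chosen after seeing $\lceil\alpha n\rceil$ i.i.d. inliers, where $n$ is the sample size.*

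For small $\alpha$, Chen, Compton, Kane and Li [CCKL25] obtained this list size and accuracy with $d^{O(m)}+\exp\exp(\tilde O(m))$ samples and time. Theorem 1.4 removes the doubly exponential term. It also covers $\epsilon\to0$, where the error falls below the Huber floor.

The exponent $O(m)$ is optimal for statistical query (SQ) algorithms when $d\ge m^2$. An SQ algorithm of tolerance $\tau$ adaptively chooses functions with values in $[-1,1]$ and learns their expectations up to an adversarial error $\tau$.

**Theorem 1.5 (SQ Lower Bound).** *Let $m\ge\max\{1,\eta\}$ be an integer. Suppose that an SQ algorithm with $q$ queries of tolerance $\tau$ sets aside at most $d/4-1$ directions and has error below $\eta/(16\sqrt m)$ with probability at least $1/2$. Then $q/\tau^2\ge(d/m)^{m/2}/20$.*

Consider the first stage of [DKPP23] for a fixed small $\epsilon$. Its error can be reduced by any constant factor in polynomial time, with $O(1)$ directions set aside. No polynomial SQ algorithm reduces it by more than a constant factor, even with $\Omega(d)$ directions set aside.

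**Robust Linear Regression.** Like [DKPP23], we start from a regressor of small norm. Their assumption $\|\beta\|_2=O(\sigma\epsilon\log(1/\epsilon))$ implies ours.

**Theorem 1.6 (Regression Outside $k$ Directions).** *Let $\epsilon$ be below a small absolute constant, let $\sigma$ be known, and let $\|\beta\|_2\le\sigma\epsilon^{2/3}$. For every $m\ge1$, an algorithm using $(2dm)^{O(m)}\epsilon^{-O(1)}$ samples and time outputs $2^{O(m)}$ vectors such that, with probability $0.9$, one is within $\sigma\epsilon/\sqrt m$ of $\beta$. Conversely, Theorem 1.3(2) holds for regression with $\sigma\epsilon$ in place of $\eta$.*

### 1.2 Our Techniques

Huber contamination leaves a copy of the inlier density underneath the data. We replace the Gaussian likelihood ratio by a tangent line. Each nonnegative test function then gives a constraint that is *linear* in the unknown mean. Summing these constraints over a partition of $\mathbb R^d$ shows that nearby plausible means form a set of Gaussian width about $\eta$. A set of $k$ orthogonal vectors of length $\delta$ has width about $\delta\sqrt{2\log k}$, which explains Theorem 1.3.

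This argument can shorten an explicit list, but it does not find one. The algorithm of [CCKL25] uses moments to find a subspace of dimension exponential in $m$ and then searches it exhaustively. We instead run the width argument on a pseudo-distribution over means, of degree $O(m)$.

Given a point $y$, we reweight the pseudo-distribution by a polynomial approximation of $e^{\lambda\langle v,y\rangle}$ and normalize. The normalized weights act as a partition of unity. Every data point contributes total weight one, however far away it lies, so no filter is needed.

Gaussian integration by parts then gives a dichotomy. Either reweighting by a random Gaussian $y$ produces a vector close to the true mean, or an explicit polynomial separates the pseudo-distribution from the true mean. We cannot tell which case holds, so we act on both: we record candidates and take a perceptron step. The second case cannot occur too often. The resulting long list is then shortened by the width argument.

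For regression, we multiply each covariate by the sign of its residual. The result dominates a shifted Gaussian outside a very unlikely set. Recomputing residuals at each scale keeps that set negligible at every accuracy.

### 1.3 Related Work

The two-stage approach to error $O(\epsilon)$ originates in [DKKLMS18] and was made fast in [DKPP23]. List-decodable mean estimation was introduced in [CSV17], and higher moments were brought to it in [DKS18, KSS18]. Our test for distant candidates is a standard list-reduction step of the kind used in [DKS18].

The closest work is [CCKL25], which posed the trade-off between list size and accuracy and proved the bound $\exp(O(\eta^2/\delta^2))$ on the list size at accuracy $\delta$. The integral of a maximum of shifted Gaussian densities is the Wills functional. Its relation to Gaussian width and metric entropy is known [Vit96, Mou23]. Our main contributions are the algorithm, the sharp constant for subspaces and the regression result.

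We borrow reweighting of pseudo-distributions from [BKS17], reduction of variance by random linear tilts from stochastic localization [Eld20], and the projected update from [Zin03].

Theorem 1.5 uses the hidden-direction method of [DKS17]. A bound with the same exponent, up to logarithmic factors, appears in [DKP26] for testing under realizable contamination; see also [VPHK26, DGKL26]. We include a short proof of the form that matches our algorithm.

## 2 Preliminaries

**Notation.** We write $\gamma_z=\mathcal N(z,I_d)$, and $g$ is always drawn from $\gamma_0$. The norm $\|\cdot\|$ is Euclidean, and $\phi,\Phi$ are the standard normal density and distribution function. For a multiset $X$, $X(A)$ is the fraction of its points in $A$.

Fix $m\ge\max\{1,\eta\}$ and put $Q=(2dm)^m/\epsilon$. *Polynomial* means $Q^{O(1)}$. The quantities $2^m$, $1/\alpha$, $1/\eta$ and $\log^m(1/\epsilon)$ are polynomial; for the last, use $t^m\le m^me^t$.

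We count real arithmetic operations. Gaussian expectations of polynomial variance are estimated by simulation. By Chebyshev's inequality, any inverse-polynomial accuracy and failure probability costs polynomial time. We condition on all these estimates being accurate.

### 2.1 Goodness Condition

Let $C$ be a large absolute constant, chosen after all other constants in Sections 3.1–3.3.

**Definition 2.1 (Goodness).** A multiset $X$ is *good for $\mu$* if there is a set $E$ with $\gamma_\mu(E)\le\epsilon^22^{-Cm}$ such that
$$X(A)\ge\alpha\,\gamma_\mu(A\setminus E)-Q^{-C}$$
whenever $A$ is an intersection of at most $2^{Cm}$ polynomial inequalities, strict or not, of degree at most $Cm$.

The set $E$ is needed only for regression. Since $\epsilon\le\eta$, goodness implies that these sets satisfy
$$X(A)\ge\alpha\gamma_\mu(A)-\xi,\qquad \xi:=2\eta\,2^{-Cm}.\tag{1}$$

**Lemma 2.2.** *A sample of suitable polynomial size $n$ is good, except with any desired inverse-polynomial probability, in either of two cases:*

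- *it is i.i.d. from a law $P$ with $P(A)\ge\alpha\gamma_\mu(A\setminus E)$ for all $A$, where $E$ is as above;*
- *it contains $\lceil\alpha n\rceil$ i.i.d. points from $\gamma_\mu$.*

*Proof.* The sets in Definition 2.1 form a class of VC dimension at most $2^{O(m)}(d+1)^{Cm}$. Apply the VC inequality to the whole sample in the first case and to the inliers in the second. ∎

**Lemma 2.3 (Tangent Inequality).** *If $\|\mu-c\|\le\rho$ and $f\ge0$ has polynomial growth, then*
$$\alpha\,\mathbf E_{x\sim\gamma_\mu}f(x-c)\ \ge\ \mathbf E\big[f(g)\,(1+\langle\mu-c,g\rangle-\eta-\rho^2/2)\big].$$

*Proof.* The left side equals $\mathbf E[f(g)\exp(\langle\mu-c,g\rangle-\eta-\|\mu-c\|^2/2)]$. Use $e^t\ge1+t$. ∎

### 2.2 Pseudo-expectations

A *pseudo-expectation of degree $2\ell+2$* is a linear functional $\tilde{\mathbf E}$ on polynomials in $v\in\mathbb R^d$ of degree at most $2\ell+2$ such that:

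- $\tilde{\mathbf E}1=1$;
- $\tilde{\mathbf E}p^2\ge0$ whenever $\deg p\le\ell+1$;
- $\tilde{\mathbf E}[(1-\|v\|^2)p^2]\ge0$ whenever $\deg p\le\ell$.

Evaluation at a point of the unit ball is an example. Induction gives $\tilde{\mathbf E}\|v\|^{2j}\le1$ for $j\le\ell+1$. By Cauchy–Schwarz, every monomial therefore has pseudo-expectation in $[-1,1]$.

We identify $\tilde{\mathbf E}$ with its values on the $M\le(d+1)^{2\ell+2}$ monomials. These vectors form a convex set of diameter at most $2\sqrt M$, defined by semidefinite constraints.

### 2.3 Gaussian Maxima

**Fact 2.4 ([BLM13, Ver18]).** *Let $Y=\max_{i\le N}\langle z_i,g\rangle$, where all $\|z_i\|\le\rho$. Then*
$$\mathbf EY\le\rho\sqrt{2\log N},\qquad \mathrm{Var}\,Y\le\rho^2,\qquad \mathbf Ee^{Y-\mathbf EY}\le e^{\rho^2/2}.$$
*If the $z_i$ have pairwise distances at least $s$, then $\mathbf EY\ge c_0s\sqrt{\log N}$ for an absolute constant $c_0\in(0,1/2]$ (Sudakov's inequality).*

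We fix $\kappa=c_0/12$ throughout.

## 3 Robust Mean Estimation Below Error $\epsilon$

The algorithm alternates two procedures. The first improves accuracy but lengthens the list. The second shortens it again.

**Proposition 3.1 (Expand).** *Let $X$ be good for $\mu$ and let $\eta/\sqrt m\le r\le\sqrt\eta$. Given $c$ and $r$, a polynomial-time procedure outputs a list. If $\|c-\mu\|\le r$, the list has a point within $\kappa r$ of $\mu$, except with any desired inverse-polynomial probability.*

**Proposition 3.2 (Prune).** *Let $X$ be good for $\mu$ and let $r\ge\eta/\sqrt m$. Given a list of polynomial size with a point within $\kappa r$ of $\mu$, a polynomial-time procedure outputs a sublist of size $2^{O(m)}$ with a point within $r/2$ of $\mu$.*

> **Algorithm 1: List Decoding under Huber Contamination**
>
> 1. Set $L\leftarrow X$. Let $r$ be the least number $2^j\sqrt\eta$, with $j\ge1$, that is at least $2\sqrt d$.
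> 2. While $r>\eta/\sqrt m$:
>    - Set $L'\leftarrow\bigcup_{c\in L}\mathrm{Expand}(c,r)$, rescaling the data as in Section 3.3 if $r>\sqrt\eta$.
>    - Set $L\leftarrow\mathrm{Prune}(L',r)$ and $r\leftarrow r/2$.
> 3. Return $L$.

### 3.1 Expanding the List

Assume $\|c-\mu\|\le r$. The target $v^*=(\mu-c)/r$ then lies in the unit ball. Put
$$\lambda=\frac{6\eta}{\kappa^2r}=O(\sqrt m).$$
Let $\ell=O(m)$ be the least integer with $\ell\ge140\lambda^2$ and $2^\ell\ge8/\kappa^2$. Define
$$W(t)=\sum_{j=0}^{2\ell}\frac{(\lambda t)^j}{j!},\qquad R(t)=\frac{(\lambda t)^{2\ell}}{(2\ell)!},\qquad\text{so that}\quad W'=\lambda(W-R).$$
For all real $t$,
$$50^{-\ell}\le W(t)\le\min\{e^{\lambda|t|},(1+\lambda|t|)^{2\ell}\}.\tag{2}$$
The upper bounds hold term by term. For the lower bound, write
$$W(t)=\frac1{(2\ell)!}\int_0^\infty(\lambda t+s)^{2\ell}e^{-s}\,ds\ \ge\ \frac{e^{-2\ell}}{(2\ell)!}\int_{-\ell}^{\ell}s^{2\ell}\,ds\ \ge\ \frac23(4e^2)^{-\ell}.$$
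Nonnegative univariate polynomials are sums of squares, so $W-50^{-\ell}$ is one.

For a pseudo-expectation of degree $2\ell+2$ and a point $y\in\mathbb R^d$, define
$$Z(y)=\tilde{\mathbf E}\,W(\langle v,y\rangle),\qquad f(y,v)=\frac{W(\langle v,y\rangle)}{Z(y)},$$
$$u(y)=\tilde{\mathbf E}[f(y,v)\,v],\qquad s(y)=\tilde{\mathbf E}\big[f(y,v)\,\|v-u(y)\|^2\big].$$
Thus $u(y)$ and $s(y)$ are the mean and total variance after reweighting by $y$. For every $y$ we have $Z(y)\ge50^{-\ell}$ and $\tilde{\mathbf E}f(y,v)=1$. Also $0\le s(y)\le1-\|u(y)\|^2$, so $\|u(y)\|\le1$.

The next lemma shows that a large remaining variance forces a large width.

**Lemma 3.3.** $\ \mathbf E\langle u(g),g\rangle\ge\lambda\big(\mathbf E\,s(g)-\kappa^2/4\big)$.

*Proof.* The field $u$ is bounded, and its derivatives grow polynomially. Integration by parts gives $\mathbf E\langle u(g),g\rangle=\mathbf E\,\mathrm{div}\,u(g)$. With $W'$ and $R$ evaluated at $\langle v,y\rangle$, differentiation gives
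$$\mathrm{div}\,u=\frac{\tilde{\mathbf E}[W'\,\langle v,v-u\rangle]}{Z}=\lambda s-\lambda\,\frac{\tilde{\mathbf E}[R\,\langle v,v-u\rangle]}{Z}.$$
The second equality uses $\tilde{\mathbf E}[f\,(v-u)]=0$. Now $R$ is a square and
$$2-\langle v,v-u\rangle=\tfrac32(1-\|v\|^2)+\tfrac12\|v+u\|^2+\tfrac12(1-\|u\|^2).$$
Hence $\tilde{\mathbf E}[R\,\langle v,v-u\rangle]\le2\tilde{\mathbf E}R$. Moreover,
$$\mathbf E\,\tilde{\mathbf E}R(\langle v,g\rangle)=\frac{(\lambda^2/2)^\ell}{\ell!}\,\tilde{\mathbf E}\|v\|^{2\ell}\le\Big(\frac{e\lambda^2}{2\ell}\Big)^\ell.$$
Since $Z\ge50^{-\ell}$, the subtracted term has expectation at most $2\lambda(25e\lambda^2/\ell)^\ell\le2^{1-\ell}\lambda\le\lambda\kappa^2/4$. ∎

We now build the separating polynomial. Let $R_0=\sqrt d+C'\sqrt{m+\log(1/\epsilon)}$ for a large absolute constant $C'$. Define $\Gamma=\Gamma_1-\Gamma_2+\Gamma_3$, where
$$\begin{aligned}
\Gamma_1(v)&=\mathbf E\big[f(g,v)\,(1+r\langle v,g\rangle-3\eta/2)\big],\\
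\Gamma_2(v)&=\frac1{|X|}\sum_{x\in X:\ \|x-c\|\le R_0}f(x-c,v),\\
\Gamma_3(v)&=r\lambda\,\mathbf E\big[f(g,v)\,(\kappa^2-\|v-u(g)\|^2)\big].
\end{aligned}$$
This is a polynomial in $v$ of degree at most $2\ell+2$.

**Lemma 3.4 (Dichotomy).** *Let $p_0=(12\cdot100^\ell)^{-2}$. For every pseudo-expectation, either $\Pr[\|u(g)-v^*\|\le\kappa]\ge p_0$, or $\tilde{\mathbf E}\Gamma-\Gamma(v^*)\ge2\eta$.*

*Proof.* We first bound $\tilde{\mathbf E}\Gamma$. Each data point contributes exactly one, so $\tilde{\mathbf E}\Gamma_2\le1$. Lemma 3.3 and $r\lambda\kappa^2=6\eta$ give
$$\tilde{\mathbf E}\Gamma\ \ge\ r\,\mathbf E\langle u(g),g\rangle-\tfrac32\eta+r\lambda\big(\kappa^2-\mathbf Es(g)\big)\ \ge\ \tfrac34r\lambda\kappa^2-\tfrac32\eta=3\eta.$$

Next we evaluate at $v^*$. Write $f^*(y)=f(y,v^*)\ge0$. By (2), $f^*(y)\le50^\ell e^{\lambda|\langle v^*,y\rangle|}$. Therefore
$$\|f^*\|_{L^2(\gamma_0)}\le\sqrt2\,e^{\lambda^2}50^\ell\le100^\ell,\qquad \|f^*(\cdot-c)\|_{L^2(\gamma_\mu)}\le e^{\lambda r}100^\ell=2^{O(m)}.$$
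Since $r^2\le\eta$, Lemma 2.3 gives $\Gamma_1(v^*)\le\alpha\,\mathbf E_{\gamma_\mu}f^*(x-c)$.

We compare this expectation with $\Gamma_2(v^*)$ in two steps.

- By Cauchy–Schwarz and concentration of $\|g\|$, the set $E\cup\{\|x-c\|>R_0\}$ contributes at most $\eta/4$ to it, provided $C'$ and $C$ are large.
- On the ball $\|x-c\|\le R_0$, the function $f^*(x-c)$ is at most $F=50^\ell(1+\lambda R_0)^{2\ell}$, which is polynomial. Its superlevel sets in the ball are defined by two polynomial inequalities of degree at most $2\ell$. Integrating the goodness inequality over the levels loses at most $FQ^{-C}\le\eta/4$.

Thus $\Gamma_1(v^*)-\Gamma_2(v^*)\le\eta/2$.

Finally, suppose that the first alternative fails. Then
$$\Gamma_3(v^*)\le6\eta\,\mathbf E\big[f^*(g)\,\mathbf 1\{\|u(g)-v^*\|\le\kappa\}\big]\le6\eta\cdot100^\ell\sqrt{p_0}=\eta/2.$$
So $\Gamma(v^*)\le\eta$, and the second alternative holds. ∎

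*Proof of Proposition 3.1.* Identify polynomials with their coefficient vectors. The $\ell_1$ norm of the coefficients is submultiplicative, so that of $f(y,\cdot)$ is at most $50^\ell(1+\lambda\sqrt d\,\|y\|)^{2\ell}$. This bound is polynomial for $\|y\|\le R_0$, and its Gaussian moments of any fixed order are polynomial. We can therefore compute $\hat\Gamma$ with
$$\|\hat\Gamma-\Gamma\|\le\frac{\eta}{2\sqrt M},\qquad\|\hat\Gamma\|\le H,$$
for a known polynomial bound $H$.

Start from any pseudo-expectation and repeat the following $T=\lceil8MH^2/\eta^2\rceil+1$ times.

1. Draw $\lceil Q^{K}/p_0\rceil$ fresh Gaussians $g$, for a suitable constant $K$, and output each point $c+r\,u(g)$.
2. Replace $\tilde{\mathbf E}$ by the projection of $\tilde{\mathbf E}-(\eta/H^2)\hat\Gamma$ onto the set of pseudo-expectations.

Let $\mathbf e^*$ be evaluation at $v^*$. Whenever the second alternative of Lemma 3.4 holds, we have $\langle\hat\Gamma,\tilde{\mathbf E}-\mathbf e^*\rangle\ge2\eta-\eta=\eta$. The update then reduces $\|\tilde{\mathbf E}-\mathbf e^*\|^2$ by at least $2\eta^2/H^2-\eta^2/H^2=\eta^2/H^2$.

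The projection is a convex program with semidefinite constraints. In polynomial time the ellipsoid method finds a feasible point close enough to it to keep half of this reduction.

The squared distance starts at most $4M$. So the first alternative holds in some iteration. In that iteration we output a point within $\kappa r$ of $\mu$, except with probability $e^{-Q^K}$. ∎

### 3.2 Pruning the List

We give two tests, one for clustered candidates and one for distant candidates. Each identifies a candidate that is far from $\mu$. In both, $X$ is good for $\mu$.

**Lemma 3.5 (Width Test).** *Let $z_1,\dots,z_N$ be within $\rho$ of $c$, where $N\le2^{Cm}$ and $\rho$ is polynomial. Let $\delta'\le\rho$ and $\zeta\ge5N\xi$, and suppose that*
$$\mathbf E\max_i\langle z_i-c,g\rangle\ \ge\ \eta+2\rho^2+\delta'\sqrt{2\log N}+\zeta.$$
*Then we can find in polynomial time an index $i$ with $\|z_i-\mu\|>\delta'$.*

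*Proof.* Let $A_i$ be the set of $y$ for which $i$ is the first maximizer of $\langle z_j-c,y\rangle$. These sets partition $\mathbb R^d$, and each is an intersection of fewer than $N$ halfspaces. Put $b_i=\mathbf E[g\,\mathbf 1_{A_i}(g)]$ and
$$t_i=\gamma_0(A_i)(1-\eta-2\rho^2)+\langle z_i-c,b_i\rangle-\delta'\|b_i\|-X(c+A_i).$$
If $\|z_i-\mu\|\le\delta'$, then $\|\mu-c\|\le2\rho$. In that case Lemma 2.3 and (1) give $t_i\le\xi$.

We now sum over $i$. We have $\sum_i\langle z_i-c,b_i\rangle=\mathbf E\max_i\langle z_i-c,g\rangle$. Taking unit vectors $e_i$ parallel to $b_i$, we also have
$$\sum_i\|b_i\|=\mathbf E\sum_i\mathbf 1_{A_i}(g)\langle e_i,g\rangle\le\mathbf E\max_i\langle e_i,g\rangle\le\sqrt{2\log N}.$$
Hence $\sum_it_i\ge\zeta$, and some $t_i$ is at least $5\xi$. Estimate every $t_i$ within $\xi$ and return the index with the largest estimate. Its true value is at least $3\xi$. ∎

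Put $\rho_0=20\sqrt\eta$. Let $N_1=2$ if $\eta\le1/4$, and $N_1=\lceil2/\alpha\rceil$ otherwise.

**Lemma 3.6 (Voronoi Test).** *Suppose $N_1$ points have pairwise distances at least $s\ge\rho_0$. The point whose Voronoi cell has the least $X$-mass is farther than $s/4$ from $\mu$.*

*Proof.* That cell has $X$-mass at most $1/N_1$. Suppose its point is within $s/4$ of $\mu$. Then $\mu$ lies in the cell, at distance at least $5\sqrt\eta$ from each of its bounding hyperplanes.

If $\eta\le1/4$, then (1) shows that the mass is at least
$$(1-\eta)\Phi(3\eta)-\xi\ge(1-\eta)(1/2+0.9\eta)-\xi>1/2.$$
If $\eta>1/4$, the mass is at least
$$\alpha(1-N_1e^{-12.5\eta})-\xi\ge3\alpha/4-\xi>1/N_1.$$
Both cases give a contradiction. ∎

*Proof of Proposition 3.2.* Let $N_2\ge2$ be the least integer with $(c_0/8)\,r\sqrt{\log N_2}\ge802\eta$. Then $N_2=2^{O(m)}$.

Choose a maximal subset $F$ of the current list with pairwise distances above $r/4$. Choose a maximal subset $F_1\subseteq F$ with pairwise distances above $\rho_0$. There are three cases.

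1. Suppose $|F_1|\ge N_1$. Apply Lemma 3.6 to $N_1$ of its points, with $s=\max\{\rho_0,r/4\}$. Delete the point found and start again. Note that $s/4\ge\kappa r$.

2. Otherwise, suppose some $c\in F_1$ has $N_2$ points of $F$ within distance $\rho_0$. Then $r/4<\rho_0$, so $\kappa r\le\rho_0$. By Sudakov's inequality these points have width at least
$$\tfrac{c_0}4\,r\sqrt{\log N_2}\ \ge\ 802\eta+\kappa r\sqrt{2\log N_2}.$$
Apply Lemma 3.5 with $\rho=\rho_0$, $\delta'=\kappa r$ and $\zeta=\eta$. Delete the point found and start again.

3. Otherwise $|F|<N_1N_2=2^{O(m)}$. Return $F$.

Each restart deletes a point, so the running time is polynomial. No point within $\kappa r$ of $\mu$ is ever deleted. By maximality, the returned set has a point within $r/4+\kappa r\le r/2$ of $\mu$. ∎

### 3.3 Combining the Two Procedures

*Proof of Theorem 1.4.* We first describe the rescaling. At a scale $r>\sqrt\eta$, put $t=r/\sqrt\eta$ and replace each data point $x$ by
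$$x/t+\sqrt{1-t^{-2}}\,g,$$
with a fresh $g$ for each point. The inliers become i.i.d. samples from $\gamma_{\mu/t}$. Run Expand on these data with center $c/t$ and radius $\sqrt\eta$, and multiply its output by $t$. This gives the conclusion of Proposition 3.1 at scale $r$.

There are $O(\log(2dm/\epsilon))$ scales, all fixed in advance. By Lemma 2.2, with high probability the original data and all the rescaled data sets are good.

We maintain the invariant that $L$ has a point within $r$ of $\mu$. It holds initially: the ball of radius $2\sqrt d$ about $\mu$ has $X$-mass at least $3\alpha/4-\xi>0$. Propositions 3.1 and 3.2 preserve it. The loop runs at least once, so the final list has size $2^{O(m)}$ and accuracy $\eta/\sqrt m$. Every step takes polynomial time. ∎

With a warm start, no rescaling is needed and only goodness is used.

**Corollary 3.7.** *Let $X$ be good for $\mu$ and let $\|\mu\|\le\sqrt\eta$. Started from $L=\{0\}$ and $r=\sqrt\eta$, Algorithm 1 outputs $2^{O(m)}$ points, one of which is within $\eta/\sqrt m$ of $\mu$, except with any desired inverse-polynomial probability.*

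In this form the algorithm accesses the data only through averages of bounded functions. The instances in the proof of Theorem 1.5 have such a warm start, so the upper and lower bounds are directly comparable.

### 3.4 The Sharp Constant

We prune once more, now measuring the distance of a candidate from the *span* of the previous ones. For such sequences, Sudakov's inequality holds with the same asymptotic constant as for orthogonal vectors.

*Proof of Theorem 1.3(1).* Put $b=a/9$ and $\delta_0=\eta/\sqrt{2\log k}$. Let $e^{C_1m}$, with $C_1\ge1$, bound the list size in Theorem 1.4. Apply that theorem twice.

- With $m_1=b\log k/C_1$, it gives a coarse list of size at most $k^b$ and accuracy $\rho/2$, where $\rho=2\eta/\sqrt{m_1}$.
- With $m_2=2\log k/b^2$, it gives a fine list of accuracy $\delta'=b\delta_0\le\rho/2$.

For $C_a$ large we have $m_1\ge16/b^2+8\eta/b$. Hence $2\rho\le b\eta$ and $2\rho^2\le b\eta$. From now on, we use goodness with parameter $m_2$.

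Put $\delta=(1+8b)\delta_0$ and $N=\lfloor k^{1-b}\rfloor$. For each coarse point $c$, consider the fine points within $\rho$ of it. Greedily select $z_1,z_2,\dots$ among them so that $z_j-c$ has distance more than $\delta$ from the span of $z_1-c,\dots,z_{j-1}-c$.

Suppose that $N$ points are selected. Let $Y_j=\langle z_j-c,g\rangle$ and
$$t=\delta\sqrt{2(1-2b)\log k}\ \ge\ (1+5b)\eta.$$
Given its predecessors, $Y_j$ is Gaussian with variance above $\delta^2$. So for large $k$,
$$\Pr\big[\max_j|Y_j|\le t\big]\le\big(1-2\Phi(-t/\delta)\big)^N\le\exp\!\big(-\Omega(k^b/\sqrt{\log k})\big)\le\tfrac12.$$
By symmetry, $\Pr[\max_jY_j>t]\ge1/4$. The maximum has variance at most $\rho^2$, so Chebyshev's inequality gives
$$\mathbf E\max_jY_j\ \ge\ t-2\rho\ \ge\ (1+4b)\eta.$$
Also $\delta'\sqrt{2\log N}\le b\eta$. Thus Lemma 3.5 applies with $\zeta=2b\eta\ge5N\xi$. Delete the point it finds and restart the selection for $c$.

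Eventually every selection stops with fewer than $N$ points. Output the linear span of all coarse points and all selected points. Its dimension is at most $k^bN\le k$.

Some fine point is within $\delta'$ of $\mu$. It is within $\rho$ of some coarse point and is never deleted, so it lies within $\delta$ of the output. The error is at most $\delta+\delta'=(1+a)\delta_0$. ∎

## 4 Robust Linear Regression

As in [DKPP23], we reduce regression to mean estimation. Their reduction conditions on the response lying in a short interval and is designed for accuracy $O(\sigma\epsilon)$. We use the sign of the residual and repeat the reduction at each scale.

**Lemma 4.1.** *Let $\theta=(\beta-c)/\sigma$ satisfy $\|\theta\|\le r\le\epsilon^{2/3}$, and put $\mu=\sqrt{2/\pi}\,\theta$. For corrupted data, the law $P$ of $z=\mathrm{sign}(y-\langle c,x\rangle)\,x$ satisfies*
$$P(A)\ge\alpha e^{-\epsilon}\,\gamma_\mu(A\setminus E)\quad\text{for all }A,$$
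*where $E$ is a set with $\gamma_\mu(E)\le2e^{-\epsilon/(2r^2)}$.*

*Proof.* For inliers, $z$ has density $2\Phi(\langle\theta,z\rangle)$ with respect to $\gamma_0$. The function $\log(2\Phi)$ vanishes at $0$, has derivative $\sqrt{2/\pi}$ there, and has second derivative at least $-1$ everywhere. So, off the set $E=\{\langle\theta,z\rangle^2>2\epsilon\}$,
$$2\Phi(\langle\theta,z\rangle)\ge\exp\big(\langle\mu,z\rangle-\langle\theta,z\rangle^2/2\big)\ge e^{-\epsilon}\,\frac{d\gamma_\mu}{d\gamma_0}(z).$$
Under $\gamma_\mu$, the variable $\langle\theta,z\rangle$ is Gaussian. Its variance is at most $r^2$, and its mean lies between $0$ and $r^2\le0.4\sqrt\epsilon$. This gives the bound on $\gamma_\mu(E)$. ∎

*Proof of the upper bound in Theorem 1.6.* We maintain a list with a point within $\sigma r$ of $\beta$, starting from $\{0\}$ and $r=\epsilon^{2/3}$. One step reduces $r$ to $r'=\min\{\epsilon,r/2\}$, as follows.

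Put $\eta'=\eta+\epsilon\in[2\epsilon,3\epsilon]$ and
$$m'=(2\eta'/r')^2\le36+144\epsilon^2/r^2.$$
Draw fresh samples. For each $c$ in the list, transform them as in Lemma 4.1. Run Corollary 3.7 with parameters $\eta'$ and $m'$. Replace $c$ by the points $c+\sigma\sqrt{\pi/2}\,z$, where $z$ ranges over the output.

Consider a center $c$ within $\sigma r$ of $\beta$. We have
$$\frac{\epsilon}{2r^2}\ \ge\ \frac{\epsilon^{-1/3}}4+\frac1{4\epsilon}\cdot\frac{\epsilon^2}{r^2}.$$
For $\epsilon$ below an absolute constant, this implies $\gamma_\mu(E)\le\epsilon^22^{-Cm'}$. By Lemma 2.2, the transformed sample is good with high probability. Also $\|\mu\|\le\sqrt{\eta'}$. Hence one output is within $r'/2$ of $\mu$, and the corresponding new center is within $\sigma r'$ of $\beta$.

Stop once $r\le\epsilon/\sqrt m$. The values of $m'$ grow geometrically and sum to $O(m)$. The final list therefore has size $2^{O(m)}$, and the total cost is polynomial. Allowing failure probability $1/(100m')$ in each step gives total failure probability below $0.1$. ∎

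## 5 Lower Bounds

### 5.1 The Information-Theoretic Bound

*Proof of Theorem 1.3(2).* Let $\rho=\eta/\sqrt{2\log N}$, and consider the means $\rho e_1,\dots,\rho e_N$, where the $e_i$ are standard basis vectors. By Fact 2.4, the pointwise maximum of the $N$ Gaussian densities has integral
$$e^{-\rho^2/2}\,\mathbf E\exp\big(\rho\max_{i\le N}g_i\big)\le e^{\rho\sqrt{2\log N}}=1/\alpha.$$
So some probability density dominates $\alpha$ times this maximum. It is an $\epsilon$-corruption of all $N$ Gaussians at once.

On this input, the estimator's output lies in a linear subspace $\mathcal U$ of dimension at most $k+1$. Since $\sum_i\|\mathrm{Proj}_{\mathcal U}e_i\|^2\le k+1$, at most $N/10$ indices satisfy $\|\mathrm{Proj}_{\mathcal U}e_i\|^2>a$. Every other mean is at distance at least $\rho\sqrt{1-a}$ from $\mathcal U$. Averaging over $i$ completes the proof. ∎

*Proof of the lower bound in Theorem 1.6.* Rescale so that $\sigma=1$. Take the regressors $\rho e_i$ with $\rho=\epsilon/\sqrt{2\log N}$. For each $x$,
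$$\int\max_{i\le N}\phi(y-\rho x_i)\,dy\ \le\ 1+\frac{\rho\,(\max_{i\le N}x_i-\min_{i\le N}x_i)}{\sqrt{2\pi}}.$$
Over Gaussian $x$, the right side has mean at most $1+\epsilon\le1/\alpha$. Again one distribution is a corruption of all $N$ models, and the previous argument applies. ∎

### 5.2 The Statistical Query Bound

Put $T=8\sqrt m$ and $\delta=\eta/T$. In the next lemma, expectations and norms refer to $x\sim\mathcal N(0,1)$.

**Lemma 5.1.** *There is a function $h$ with $\|h\|_2^2\le2$, orthogonal to all polynomials of degree at most $m$, such that $(1+h(x))\,\phi(x)\ge\alpha\,\phi(x-\delta)$ for all $x$.*

*Proof.* It suffices to achieve $1+h(x)\ge e^{\delta(x-T)}$. Let
$$h_+(x)=(e^{\delta(x-T)}-1)_+,\qquad\omega=1-e^{-\eta/2}.$$
For $x\le T/2$, we have $e^{\delta(x-T)}\le1-\omega$.

For $s\ge0$, we have $e^{\delta s}-1\le3\omega e^{Ts/4}$. If $\eta\ge1$, this follows from $\omega\ge1/3$ and $\delta\le T/4$. If $\eta\le1$, it follows from $\omega\ge\eta/3$ and $e^{\eta s/T}-1\le\eta e^{s/T}$. Therefore
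$$\|h_+\|_2^2\le9\omega^2\phi(T)\int_0^\infty e^{-Ts/2}\,ds\le\omega^2e^{-32m}.$$

Let $p$ have degree at most $m$. Gaussian hypercontractivity gives $\|p\|_4\le3^{m/2}\|p\|_2$ [O'D14], and Hölder's inequality then gives $\|p\|_1\ge3^{-m}\|p\|_2$. Since $\Pr[x>T/2]\le e^{-8m}$,
$$\omega\,\mathbf E\big[|p|\,\mathbf 1\{x\le T/2\}\big]\ \ge\ \omega\,(3^{-m}-e^{-4m})\|p\|_2\ \ge\ |\mathbf E[p\,h_+]|.$$
By Hahn–Banach, there is a function $\psi$ supported on $(-\infty,T/2]$, with $|\psi|\le\omega$, such that $\mathbf E[p\psi]=\mathbf E[ph_+]$ for all such $p$. The function $h=h_+-\psi$ has the required properties. ∎

*Proof of Theorem 1.5.* For a unit vector $v$, let $P_v$ have density $1+h(\langle v,x\rangle)$ with respect to $\gamma_0$. By Lemma 5.1, $P_v$ is an $\epsilon$-corruption of $\gamma_{\delta v}$. Choose $v$ uniformly at random.

Fix a query $f$. Let $T_j$ be its normalized Hermite tensors, so that $\sum_j\|T_j\|_F^2\le1$. Let $a_j$ be the normalized Hermite coefficients of $h$. Then
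$$\mathbf E_{P_v}f-\mathbf E_{\gamma_0}f=\sum_{j>m}a_j\langle T_j,v^{\otimes j}\rangle,\qquad\sum_ja_j^2\le2.$$
For $j>m$ and an independent copy $v'$ of $v$,
$$\mathbf E\langle T_j,v^{\otimes j}\rangle^2\le\|T_j\|_F^2\,\big\|\mathbf Ev^{\otimes2j}\big\|_F=\|T_j\|_F^2\,\big(\mathbf E\langle v,v'\rangle^{2j}\big)^{1/2}\le\|T_j\|_F^2\,(m/d)^{m/2}.$$
The last step uses $\mathbf E\langle v,v'\rangle^{2j}\le\mathbf E\langle v,v'\rangle^{2m}\le(2m-1)!!/d^m\le(m/d)^m$. By Cauchy–Schwarz and Markov's inequality, $\mathbf E_{\gamma_0}f$ is a valid answer except with probability $2(m/d)^{m/2}/\tau^2$.

Suppose $q/\tau^2<(d/m)^{m/2}/20$, and answer every query with $\mathbf E_{\gamma_0}f$. The resulting queries and output are independent of $v$. All answers are valid with probability at least $0.9$.

The output lies in a linear subspace $\mathcal U$ of dimension at most $d/4$. By Markov's inequality, $\|\mathrm{Proj}_{\mathcal U}v\|^2>3/4$ with probability at most $1/3$. Otherwise the error is at least $\delta/2=\eta/(16\sqrt m)$. So, against an oracle that gives these answers whenever they are valid, the success probability is at most $0.1+1/3<1/2$. ∎

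## 6 Discussion

The Huber floor is concentrated in few directions. Outside $k$ of them, the error falls to $\eta/\sqrt{2\log k}$, and the SQ cost of finding them is $d^{\Theta(\log k)}$.

Several questions remain. We have not optimized the constants in the exponents, and the algorithm is far from practical. We determine the leading constant for subspaces, but only the order of the error for lists. For regression, we assume a small contamination rate, a known noise level and a warm start, and we prove no computational lower bound. It would be interesting to find the regression trade-off when the inliers are a minority.
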